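# The Worst-Case Order of Value Approximation in Optimal Control of Heterogeneous Systems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks how accurately an optimal control problem for a heterogeneous system can be discretized when no regularity of the optimal control is assumed. Such a system consists of a continuum of controlled agents, indexed by $p\in[0,1]$ and coupled by aggregated variables. Veliov [11], extending the analysis of ordinary control systems in [5], combined the Heun scheme with a quadrature in $p$, using $N$ subintervals in each variable. He proved that Newton's method approximates the solution with error $O(N^{-2})$, provided that a solution exists, that it satisfies a coercivity condition, and that the optimal control is Lipschitz in $t$ and $p$ with derivatives of bounded variation.

If the last condition fails, one may still hope to recover the accuracy by adapting the meshes, or at least to compute the optimal value with second order. We show that in general neither is possible. For every finite $k$ we construct a problem with $C^k$ data, linear equations, box constraints and a unique optimal control, at which the coercivity condition holds, such that

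$$\text{discrete optimal value}-\text{true optimal value}\ \ge\ \frac{c}{N\log^4N}.$$

This holds for *every* normalized positive quadrature with $N$ nodes, even if time is not discretized. It also holds for *every* Runge-Kutta discretization with nonnegative weights, abscissae in $[0,1]$ and $N$ stages in total, even if the integration in $p$ is exact. Along a subsequence, $\log^{-4}N$ can be replaced by any sequence tending to zero.

We also prove that this is the worst that can happen. For $C^4$ data with dynamics of linear growth, the scheme of [11] approximates the optimal value with error $O(1/N)$. The quadrature alone contributes $o(1/N)$ if a solution exists. If the aggregated variables do not involve the control, it contributes only $O(N^{-2}\log N)$, without any existence, convexity, coercivity or regularity condition.

The closest earlier results concern the gap between a problem with $N$ agents and its convexification, a subject that goes back to Aubin and Ekeland [1]. Bonnans, Liu, Oudjane, Pfeiffer and Wan [3] bound this gap by $O(\min\{q,N\}/N^2)$ for a $q$-dimensional aggregate. In a control problem the aggregate is a function of time, so this gives $O(1/N)$; see also [12]. Our $O(1/N)$ estimate adapts their random selection. The example shows that the exponent cannot be improved for a single finite-dimensional coercive problem, even with free nodes and weights, while the $O(N^{-2}\log N)$ estimate improves it for aggregates of states. Slower rates are known in mean field control when the cost is a Lipschitz functional of the distribution of the agents [4, 10]. The lower bound in [4] concerns equal weights and the worst initial configuration. Here the interaction is through finitely many integrals of smooth functions.

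Section 2 describes the problem and its approximations. Section 3 contains two auxiliary lemmas. The example is constructed in Section 4, and the upper estimates are proved in Section 5.

## 2 The Model and Its Approximations

Let $P=[0,1]$. Problem $\mathcal P$ is to minimize

$$J(u)=\int_P l(x(T,p))\,\mathrm dp+\int_0^T\!\!\int_P L(x(t,p),y(t,p),u(t,p))\,\mathrm dp\,\mathrm dt$$

over the set $\mathcal U$ of measurable functions $u:[0,T]\times P\to U$, where

$$\begin{aligned}\dot x(t,p)&=f(x(t,p),y(t,p),u(t,p)),\qquad x(0,p)=x_0(p),\\ y(t,p)&=\int_P g(p,x(t,q),u(t,q))\,\mathrm dq .\end{aligned}$$

The variables $x,y,u$ are finite-dimensional. The data may depend on $t$ and $p$, which are then regarded as components of $x$. We put $V=\inf J$.

*Suppositions:*

(A1) $U$ is convex and compact;

(A2) $f,g,l,L$ and $x_0$ are of class $C^4$;

(A3) $|f|\le C(1+|x|+|y|)$ and $|g|\le C(1+|x|)$ for $p\in P$, $u\in U$.

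Throughout, $c$ and $C$ are positive constants that depend only on the problem. Theorem 4 of [11] uses three further conditions.

*Existence.* There is an optimal control $\hat u$.

*Coercivity.* The second variation satisfies $J''(\hat u)[v,v]\ge c\|v\|_{L_2}^2$ for all $v\in\mathcal U-\mathcal U$.

*Regularity.* The control $\hat u$ is Lipschitz continuous in $t$ and $p$.

An *approximation* $\mathcal D$ of $\mathcal P$ is specified by two choices.

- The integrals over $P$ are either kept, or replaced by a quadrature with arbitrary nodes and positive weights of sum one.
- Time is either kept continuous, or discretized by a Runge-Kutta scheme $(a_{ij},b_i)$ with $b_i\ge0$, $\sum b_i=1$ and $c_i=\sum_j a_{ij}\in[0,1]$. The mesh is common to all agents and has arbitrary steps $h_n\le1$. Each stage has its own control, $y$ is computed at each stage from the stage values, and the running cost is integrated by the same scheme.

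The *size* of $\mathcal D$ is the smaller of the number of nodes and the total number of stages, exact integration being counted as infinite. The infimum of the cost over all processes of $\mathcal D$ is denoted by $V(\mathcal D)$. Forcing several stages to share a control can only increase this value.

Let $V_N^\circ$ be the value for the trapezoidal rule with nodes $p_j=j/N$ and continuous time. Let $V_N$ be the value when, in addition, the Heun scheme with $N\ge T$ equal steps is used. This is the discretization of [11]. Both approximations have size at most $N+1$.

## 3 Two Lemmas on the Choice of Signs

The first lemma is a statement of Kashin's type [6]. Its proof is the usual net argument for random matrices (cf. [7]).

**Lemma 1** *There is an integer $m$ such that for every $n\ge1$ there exist $m\times2n$ matrices $\Phi_1,\dots,\Phi_n$ with entries $\pm1$ and the following properties:*

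*(i) for every $\zeta\in\mathbf R^{2n}$, the inequality $|\Phi_i\zeta|\ge|\zeta|$ holds for at least $3n/4$ indices $i$;*

*(ii) every row sum of every $\Phi_i$ is at most $mn^{3/4}$ in absolute value.*

**Proof.** Take $m=40000$ and independent uniform signs. For a unit vector $\zeta$, each component $X$ of $\Phi_i\zeta$ satisfies $\mathbf EX^2=1$ and $\mathbf EX^4\le3$. By the Paley-Zygmund inequality, $X^2\ge1/2$ with probability at least $1/12$. By Hoeffding's inequality, this happens for at least $m/24$ components, except with probability $e^{-m/288}$, and then $|\Phi_i\zeta|\ge\sqrt m/7$.

Fix a $1/400$-net of the unit sphere with at most $801^{2n}$ points. Except with probability
$$801^{2n}\,2^n e^{-mn/2304}<1/4,$$
every point $\zeta'$ of the net satisfies $|\Phi_i\zeta'|\ge\sqrt m/7$ for at least $7n/8$ indices.

Let $\Phi$ be the matrix with blocks $\Phi_i$ placed one below another. Its norm is at most twice the maximum of its bilinear form over $1/4$-nets of the two unit spheres. Hence $\|\Phi\|\le8\sqrt{mn}$, except with probability $9^{2mn}e^{-8mn}<1/4$. A row sum has fourth moment at most $12n^2$, so (ii) fails with probability at most $12/m^3$. Fix signs for which none of these three failures occurs.

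Given a unit vector $\zeta$, let $\zeta'$ be a nearest point of the net. Then $\sum_i|\Phi_i(\zeta-\zeta')|^2\le mn/2500$, so $|\Phi_i(\zeta-\zeta')|>\sqrt m/14$ for fewer than $n/8$ indices. Thus $|\Phi_i\zeta|\ge\sqrt m/14\ge1$ for at least $3n/4$ indices. Q.E.D.

The second lemma is needed only in Section 5. It is Banaszczyk's balancing theorem for ellipsoids [2] with a worse constant, and we include a proof for completeness.

**Lemma 2** *Let $B$ be a compact operator between Hilbert spaces, with positive singular values $s_1\ge s_2\ge\dots$. For any $e_1,\dots,e_n$ in the unit ball there are signs $\epsilon_i$ such that*
$$\Big\|\sum_{i=1}^n\epsilon_iBe_i\Big\|^2\le40\sum_{i=1}^ns_i^2 .$$

**Proof.** Put $F(z)=\|\sum z_iBe_i\|^2$ on $[-1,1]^n$ and start from $z=0$. Suppose that $k\ge1$ coordinates of the current point are *free*, that is, lie in $(-1,1)$. Let $E$ be the operator on $\mathbf R^k$ whose columns are the corresponding $e_i$, and let $j=\lceil k/4\rceil$. The squared singular values of $E$ have sum at most $k$. Therefore $s_j(E)\le2$ and $s_{2j-1}(BE)\le2s_j$.

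Move to a minimizer of $F(z)+5s_j^2\sum(1-z_i^2)$ with respect to the free coordinates. This increases $F$ by at most $5ks_j^2$. If $k'$ coordinates remain free, the second order necessary condition gives $\|BEw\|^2\ge5s_j^2|w|^2$ on a subspace of dimension $k'$. Hence $k'\le2j-2<k/2$, and the increase of $F$ is at most $10\sum_{k'<i\le k}s_{\lceil i/4\rceil}^2$. Repeat until no coordinate is free, and add these bounds. Q.E.D.

## 4 A Coercive Problem That Admits Only First Order

We first explain the idea. Every agent and every instant of time chooses a label, and there are $2^j$ labels of level $j$. An instant of level $j$ tests, through an integral in $p$, whether the agents are evenly spread over level $j+1$. An agent of level $j$ tests the instants in the same way, through an integral in $t$. By Lemma 1, a small cost forces the number of different labels to double from each level to the next. A finite approximation must fail one of the tests with $2^j=O(N)$, and this costs about $2^{-j}$. Forcing an infinite structure by finitely many integral conditions is an idea familiar from graph limits [9].

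*The labels.* Fix $k\ge4$, put $d=4k+2$, and choose positive numbers $\omega_0,\omega_1,\dots$ with sum one. The labels are the positive integers, and level $j$ is $\Lambda_j=\{2^j,\dots,2^{j+1}-1\}$. The prescribed mass of $\lambda\in\Lambda_j$ is $\pi_\lambda=\omega_j2^{-j}$.

Apply Lemma 1 with $n=2^j$. Index the matrices by $\lambda\in\Lambda_j$ and denote their columns by $\Phi_{\lambda\mu}$, $\mu\in\Lambda_{j+1}$. By (ii), the vectors
$$\beta_\lambda=\sum_{\mu\in\Lambda_{j+1}}\pi_\mu\Phi_{\lambda\mu}$$
satisfy $|\beta_\lambda|\le C2^{-j/4}$. Let $W=[0,1]^m\times[0,1]^m$ and $D(w^+,w^-)=w^+-w^-$. Let $e_{\lambda\mu}$ be the vertex of $W$ with $De_{\lambda\mu}=\Phi_{\lambda\mu}$.

Choose pairwise disjoint open balls in $(0,1)^d$, one for each label. For $\lambda\in\Lambda_j$ the ball has center $z_\lambda$ and radius
$$r_j=\tfrac14(j+1)^{-2}2^{-j/(d-1)} .$$
This is possible by placing level $j$ in the slab $1/(j+2)<z_1<1/(j+1)$, on a grid in the other coordinates. Let $\chi:\mathbf R^d\to[0,1]$ be a $C^\infty$ function supported in the open unit ball and equal to one for $|z|\le1/2$. For $\lambda\in\Lambda_j$ put
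$$\tilde\chi_\lambda(z)=\chi\Big(\frac{z-z_\lambda}{r_j}\Big),\qquad \chi_\lambda(z)=\chi\Big(\frac{2(z-z_\lambda)}{r_j}\Big),\qquad A_\lambda(z)=\sum_{\mu\in\Lambda_{j+1}}\chi_\mu(z)e_{\lambda\mu}\in W .$$
With $\psi(w,A)=\sum_{i=1}^{2m}[w_i(1-A_i)+(1-w_i)A_i]$, define
$$Q(z,z',w)=\sum_{j\ge0}2^{-j/4}\sum_{\lambda\in\Lambda_j}\chi_\lambda(z)\,\psi(w,A_\lambda(z')),\qquad \beta(z)=\sum_{j\ge0}\sum_{\lambda\in\Lambda_j}\tilde\chi_\lambda(z)\beta_\lambda .$$
Since the balls are disjoint, the $j$-th term of either series has $C^k$ norm $O(2^{-j/4}r_{j+1}^{-k})$ for bounded $w$. These norms are summable because $k/(d-1)<1/4$. Thus $Q$ and $\beta$ are of class $C^k$. Moreover, $Q\ge0$ for $w\in W$.

*The problem.* Let $T=3$. Let $\kappa_1,\kappa_2\ge0$ be $C^\infty$ functions with integral one, positive exactly on $(0,1)$ and $(2,3)$, respectively. The control is
$$u=(u^1,u^2,u^3,u^4)\in U=[0,1]^d\times W\times W\times[0,1].$$
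The equations, with zero initial data, are
$$\dot x^1=\kappa_1u^1,\quad \dot x^2=\kappa_2Du^3,\quad \dot x^3=\kappa_2u^4,\quad y^1=\int_Pu^1\,\mathrm dq,\quad y^2=\int_PDu^2\,\mathrm dq. \tag{1}$$
The costs are
$$\begin{aligned} l={}&|x^2-\beta(x^1)|^2+(x^3-\omega_0)^2,\\ L={}&\kappa_2(t)\big[Q(y^1,x^1,u^2)+|y^2-\beta(y^1)|^2+Q(x^1,y^1,u^3)+u^4(1-\chi_1(y^1))\big]\\ &+\varphi(t,p,u)+K\sum_iu_i^2(1-u_i)^2 .\end{aligned} \tag{2}$$
The last sum runs over all scalar components of $u$. The function $\varphi\ge0$ and the number $K>0$ are chosen below. All terms in (2) are nonnegative for $u\in U$, and (A1)–(A3) hold.

*Verification of Existence.* Split $[0,1)$ into consecutive intervals $P_\lambda$ of length $\pi_\lambda$. Split $[2,3)$ into consecutive intervals $T_\lambda$ with $\int_{T_\lambda}\kappa_2=\pi_\lambda$. Add the points $1$ and $3$ to $P_1$ and $T_1$, respectively.

Let $p\in P_\mu$. For $t<2$, put $\hat u^1_i=1$ if $\int_0^t\kappa_1<(z_\mu)_i$, and let all other values of the control be zero. Then $\hat x^1(t,p)=z_\mu$ for $t\ge1$. For $t\in T_\lambda$ put
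$$\hat u^1_i=\mathbf 1\{p<(z_\lambda)_i\},\qquad \hat u^2=A_\lambda(z_\mu),\qquad \hat u^3=A_\mu(z_\lambda),\qquad \hat u^4=\mathbf 1\{\lambda=1\}.$$
From (1) we obtain
$$\hat y^1(t)=z_\lambda,\qquad \hat y^2(t)=\beta_\lambda,\qquad \hat x^2(T,p)=\beta_\mu,\qquad \hat x^3(T,p)=\omega_0 .$$
The control takes only vertex values, and $\psi(A,A)=0$ at a vertex $A$. So every term in (2), apart from $\varphi$, vanishes along this process.

The control $\hat u$ is locally constant on an open set $G$ of full measure. Let $\varphi$ be a nonnegative $C^\infty$ function whose zero set is the closure of the graph of $\hat u|_G$. For $(t,p)\in G$ it vanishes only at $u=\hat u(t,p)$. Hence $V=0$, and $\hat u$ is the unique optimal control up to null sets.

*Verification of Coercivity.* The maps from $u$ to $x$, $x(T,\cdot)$ and $y$ are affine and bounded in $L_2$. For $K=0$, the second variation at $\hat u$ is therefore at least $-C_0\|v\|_{L_2}^2$ for some $C_0>0$. The last term in (2) adds $2K\|v\|^2_{L_2}$. We take $K=C_0$.

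*The lower bound.* A *labelled space* is a finite measure space $(S,\theta)$ with a measurable map $z:S\to\mathbf R^d$. A point $s$ *has label* $\lambda$ if $\chi_\lambda(z(s))\ge1/2$. Each point has at most one label. Let $\theta_\lambda$ be the measure of the set of points with label $\lambda$. We call level $j$ *filled* in $S$ if
$$\sum_{\lambda\in\Lambda_j}(\pi_\lambda-\theta_\lambda)_+\le\omega_j/2 .$$
For labelled spaces $(S,\theta,z)$ and $(S',\theta',z')$ and a measurable $w:S\times S'\to W$, define
$$\mathcal E(S,S',w)=\int_S\Big[\int_{S'}Q(z(s),z'(s'),w(s,s'))\,\mathrm d\theta'+\Big|\int_{S'}Dw(s,s')\,\mathrm d\theta'-\beta(z(s))\Big|^2\Big]\mathrm d\theta. \tag{3}$$

**Lemma 3** *If level $j$ is filled in $S$ and level $j+1$ is not filled in $S'$, then for every $w$*
$$\mathcal E(S,S',w)\ge\tfrac1{288}\,\omega_j\omega_{j+1}^22^{-j}.$$

**Proof.** The vector $\zeta=(\theta'_\mu-\pi_\mu)_{\mu\in\Lambda_{j+1}}$ has $\ell_1$ norm greater than $\omega_{j+1}/2$. Hence
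$$|\zeta|\ge\delta:=\tfrac13\,\omega_{j+1}2^{-j/2}.$$
By Lemma 1, $|\Phi_\lambda\zeta|\ge\delta$ for at least three quarters of the labels $\lambda\in\Lambda_j$. Since level $j$ is filled, the points of $S$ with these labels have measure at least $3\omega_j/4-\omega_j/2=\omega_j/4$. It suffices to show that the bracket in (3) is at least $\delta^2/8$ at every such point $s$.

Let $\lambda$ be the label of $s$, so that $\beta(z(s))=\beta_\lambda$. Put $\bar w(s')=e_{\lambda\mu}$ if $s'$ has a label $\mu\in\Lambda_{j+1}$, and $\bar w(s')=0$ otherwise. Then
$$\int_{S'}D\bar w\,\mathrm d\theta'-\beta_\lambda=\Phi_\lambda\zeta .$$
A component of $\bar w(s')$ equals one exactly when the same component of $A_\lambda(z'(s'))$ is at least $1/2$. Consequently $\psi(w,A_\lambda(z'(s')))\ge\frac12|w-\bar w(s')|_1$ for all $w\in W$.

Put $e=\int|w(s,s')-\bar w(s')|_1\,\mathrm d\theta'$. Since $2^{-j/4}\ge\delta$ and $\chi_\lambda(z(s))\ge1/2$, the bracket is at least
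$$\delta e/4+(\delta-e)_+^2 .$$
The first term is at least $\delta^2/8$ if $e\ge\delta/2$, and the second is at least $\delta^2/4$ otherwise. Q.E.D.

Denote
$$\Delta_N=\min\{\omega_j\omega_{j+1}^22^{-j}:\ j\ge0,\ 2^j\le8N\}.$$

**Lemma 4** *Let $\theta'(S')=1$, and let one of the spaces $S,S'$ have at most $N+1$ points. Then for all measurable $u^2,u^3$ with values in $W$ and $u^4$ with values in $[0,1]$, defined on $S\times S'$,*
$$\mathcal E(S,S',u^2)+\mathcal E(S',S,u^3)+\int_{S'}\Big[\int_Su^4(1-\chi_1(z))\,\mathrm d\theta+\Big(\int_Su^4\,\mathrm d\theta-\omega_0\Big)^2\Big]\mathrm d\theta'\ \ge\ c\Delta_N. \tag{4}$$

**Proof.** Suppose first that level $0$ is not filled in $S$, that is, $\theta_1<\omega_0/2$. For fixed $s'$, let $e$ be the integral of $u^4$ over the set where $\chi_1(z)<1/2$. The bracket in (4) is then at least $e/2+(\omega_0/2-e)_+^2\ge\omega_0^2/16$. This suffices, as $\Delta_N\le1$.

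Now suppose that level $0$ is filled in $S$. Consider the even levels in $S$ and the odd levels in $S'$. In a space with at most $N+1$ points no level with $2^j>4N$ is filled, because more than half of its labels are missing. The range $4N<2^j\le16N$ contains levels of both parities. So there is a $j$ with $2^j\le8N$ such that level $j$ is filled in its space and level $j+1$ is not filled in the other space. Lemma 3 applies to one of the first two terms of (4). Q.E.D.

We can now prove the main result.

**Theorem 1** *Let $k\ge4$. Problem (1), (2) has $C^k$ data, linear equations and a cube as its control set. It has a unique optimal control, and Coercivity holds at this control.*

*(i) The numbers $\omega_j$ can be chosen so that, for every $N\ge2$ and every approximation $\mathcal D$ of size at most $N+1$,*
$$V(\mathcal D)-V\ge\frac{c}{N\log^4N}.$$

*(ii) Given any positive sequence $\varepsilon_N\to0$, they can be chosen so that, for infinitely many $N$ and every approximation $\mathcal D$ of size at most $N+1$,*
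$$V(\mathcal D)-V\ge\frac{\varepsilon_N}{N}.$$

**Proof.** Take any process of $\mathcal D$. Let $(S',\theta')$ be the set of nodes with their weights, or $P$ with the Lebesgue measure. If time is continuous, let $S=(2,3)$ with $\mathrm d\theta=\kappa_2\,\mathrm dt$. Otherwise let $S$ be the set of stages with $t_n+c_ih_n\in(2,3)$, with masses $h_nb_i\kappa_2(t_n+c_ih_n)$.

A step that contains such a stage begins after $t=1$. So $\kappa_1$ vanishes at all stages of this step and of the later ones. In either case, $x^1(s,p)=x^1(T,p)$ for all $s\in S$. Put $z(s)=y^1(s)$ and $z'(p)=x^1(T,p)$. By (1),
$$x^2(T,p)=\int_SDu^3\,\mathrm d\theta,\qquad x^3(T,p)=\int_Su^4\,\mathrm d\theta .$$
After dropping the nonnegative terms with $\varphi$ and $K$, the cost of the process is exactly the left-hand side of (4). Since $V=0$, we get $V(\mathcal D)-V\ge c\Delta_N$.

For (i), take $\omega_j$ proportional to $(j+1)^{-4/3}$.

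For (ii), choose an increasing sequence $N_i=2^{j_i}$ with $\varepsilon_{N_i}\le16^{-i}$. Take $\omega_j$ proportional to $\sum_{i\ge1}2^{-i}2^{-|j-j_i|/3}$, which is summable in $j$. For $j\le j_i+3$, both $\omega_j$ and $\omega_{j+1}$ are at least $c\,2^{-i}2^{-(j_i-j)/3}$. Therefore
$$\Delta_{N_i}\ge c\,8^{-i}/N_i\ge c\,2^i\varepsilon_{N_i}/N_i,$$
and the claim follows for all large $i$. Q.E.D.

The same example gives a lower bound for the mesh error, which is the quantity estimated in [11, Theorem 4].

**Corollary 1** *Consider the problem in Theorem 1 (i) and a process of an approximation of size at most $N+1$, $N\ge2$. Suppose that at all nodes $|x(T)-\hat x(T)|\le\varepsilon$, and that at all nodes and stage times (all times, if time is continuous) $|u-\hat u|+|y-\hat y|\le\varepsilon$. Then $\varepsilon\ge cN^{-1/2}\log^{-2}N$.*

**Proof.** Apply Lemma 4 to the spaces in the preceding proof, but now with $z=\hat y^1$, $z'=\hat x^1(T,\cdot)$ and the values of $\hat u$. The terms with $Q$ and $1-\chi_1$ vanish. Since $\beta(\hat y^1)=\hat y^2$,
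$$\Big|\int D\hat u^2\,\mathrm d\theta'-\beta(\hat y^1)\Big|\le\Big|\int D(\hat u^2-u^2)\,\mathrm d\theta'\Big|+|y^2-\hat y^2|\le C\varepsilon .$$
The other two squares are estimated in the same way, using $x^2(T)$, $x^3(T)$ and $\theta(S)\le3\max\kappa_2$. Thus $C\varepsilon^2\ge c\Delta_N$. Q.E.D.

If general convex control sets are allowed and Coercivity is not required, the data can even be linear-quadratic.

**Corollary 2** *Statements (i) and (ii) of Theorem 1 also hold for problems that satisfy (A1) and Existence and have linear equations and (nonconvex) quadratic costs, with $C^\infty$ coefficients depending only on $t$.*

**Proof.** Take $\varphi=0$ and $K=0$. This affects neither the equality $V=J(\hat u)=0$ nor the lower bounds. Now $L=\kappa_2(t)F(\sigma)$ with $\sigma=(x^1,y,u)$. In $\mathcal P$ and in all approximations, $\sigma$ lies in a fixed ball whenever $\kappa_2>0$, and so does $x(T)$.

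On this ball $F-C|\sigma|^2$ is concave for large $C$, so it is the minimum of its tangent affine functions. Hence
$$F(\sigma)=C|\sigma|^2+\min_{(\gamma,\gamma_0)\in\Gamma}(\langle\gamma,\sigma\rangle+\gamma_0)$$
with a convex compact set $\Gamma$. Remove the minimum and regard $(\gamma,\gamma_0)$ as an additional control.

Represent $l$ in the same way, with a set $\Gamma'$. Take its coefficients from the terminal value of a new state, which starts at zero and has its velocity in $\Gamma'/T$ as a control. In $\mathcal P$ and in every approximation, the set of attainable terminal values of this state is exactly $\Gamma'$. So all optimal values are unchanged, and $V$ is still attained. Q.E.D.

## 5 Error Analysis without Regularity

In this section only (A1)–(A3) are assumed. By (A3) and Gronwall's inequality, the trajectories and stage values that enter $V$, $V_N^\circ$ and $V_N$ lie in a fixed bounded set. We compose the data with bounded smooth maps of $x$ and of $y$ that equal the identity on this set. We may therefore suppose that $f$, $g$ and all derivatives of the data up to order four are bounded. We then remove $L$ by adding a state variable.

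We treat three cases together:

(a) the general case;

(b) $g$ does not depend on $u$;

(c) neither $g$ nor $f_y$ depends on $u$.

*Populations.* Let $H^i$ be the Sobolev space $W^{i,2}(P)$ of functions with values in the space of $y$, and let $H^{-i}$ be its dual. Denote by $y_k$ the cosine coefficients in time of $y\in L_2(0,T;H^2)$. Define $Y_s$ by the norm
$$\|y\|_s^2=\sum_{k\ge0}(1+k)^{2s}\|y_k\|_{H^2}^2 .$$
Thus $Y_0=L_2(0,T;H^2)$ and $Y_1=W^{1,2}(0,T;H^2)$. We take $s=1/2$ in case (b) and $s=0$ in cases (a) and (c).

An *agent* is a pair $a=(p,v)$, where $v:[0,T]\to U$ is measurable. Controls are given the $L_1$ metric. For $y\in Y_0$, let $x_a[y]$ solve $\dot x=f(x,y(t,p),v(t))$, $x(0)=x_0(p)$. Put $R_a[y](t)=g(\cdot,x_a[y](t),v(t))$. Gronwall's inequality gives
$$|x_a[\tilde y](t)-x_a[y](t)|+\|R_a[\tilde y](t)-R_a[y](t)\|_{H^2}\le C\int_0^t\|\tilde y-y\|_{H^2}\,\mathrm d\tau. \tag{5}$$

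A *population* is a Borel probability measure $\rho$ on the set of agents. By (5), the equation $y=\int R_a[y]\,\mathrm d\rho$ has a unique solution, called the aggregate of $\rho$. With this $y$ we put $\mathcal J(\rho)=\int l(x_a[y](T))\,\mathrm d\rho$.

A control $u\in\mathcal U$ corresponds to the image of the Lebesgue measure under $q\mapsto(q,u(\cdot,q))$, and then $\mathcal J(\rho)=J(u)$. The value $V_N^\circ$ is the infimum of $\mathcal J$ over the populations
$$\sum_{j=0}^N\alpha_j\delta_{(p_j,v_j)}, \tag{6}$$
where $\alpha_j$ are the trapezoidal weights.

Fix a population $\rho$ with aggregate $y$. Its adjoint system is
$$-\dot\xi_a=\xi_af_x+\langle\eta(t),g_x\rangle,\qquad \xi_a(T)=l_x,\qquad \eta(t)=\int S_a(t)\,\mathrm d\rho .$$
Here the derivatives are evaluated along the process of $a=(p,v)$, and $S_a(t)\in H^{-2}$ is the functional $w\mapsto\xi_a(t)f_y\,w(p)$. This is a linear Volterra system. It has a unique bounded solution, with a bound independent of $\rho$. Define
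$$\mathcal L_a[\tilde y]=l(x_a[\tilde y](T))+\langle\eta,R_a[\tilde y]\rangle,\qquad \mathcal L_a=\mathcal L_a[y],\qquad Z_a=(R_a[y],S_a)\in Y_s\times Y_s^*,$$
where the pairing now includes integration in time.

**Lemma 5** *For every population $\tilde\rho$,*
$$\Big|\mathcal J(\tilde\rho)-\mathcal J(\rho)-\int\mathcal L_a\,\mathrm d(\tilde\rho-\rho)\Big|\le C\Big\|\int Z_a\,\mathrm d(\tilde\rho-\rho)\Big\|^2 .$$
*Moreover, $Z_{(p,v)}$ is bounded and Lipschitz in $p$, and $\mathcal L_{(p,v)}$ has a bounded second derivative in $p$. All constants are independent of $\rho$, $\tilde\rho$ and $v$.*

**Proof.** Let $\tilde y=y+\Delta$ be the aggregate of $\tilde\rho$, and let $(r,\sigma)=\int Z_a\,\mathrm d(\tilde\rho-\rho)$. Linearizing the equation of the agent and integrating by parts against $\xi_a$, we get
$$\mathcal L_a[\tilde y]=\mathcal L_a+\langle S_a,\Delta\rangle+O(\|\Delta\|_0^2).$$
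We have $\mathcal J(\tilde\rho)=\int\mathcal L_a[\tilde y]\,\mathrm d\tilde\rho-\langle\eta,\tilde y\rangle$, and similarly for $\rho$. Using $\eta=\int S_a\,\mathrm d\rho$, we obtain
$$\mathcal J(\tilde\rho)-\mathcal J(\rho)=\int\mathcal L_a\,\mathrm d(\tilde\rho-\rho)+\langle\sigma,\Delta\rangle+O(\|\Delta\|_0^2).$$

It remains to show that $\|\Delta\|_s\le C\|r\|_s$. Write $\Delta=r+e$ with $e=\int(R_a[\tilde y]-R_a[y])\,\mathrm d\tilde\rho$. Inequality (5) and Gronwall's lemma give $\|\Delta\|_0\le C\|r\|_0$. In case (b) the time derivative of $R_a[y]$ is $g_xf$. Hence
$$\|\dot e(t)\|_{H^2}\le C\|\Delta(t)\|_{H^2}+C\int_0^t\|\Delta\|_{H^2}\,\mathrm d\tau .$$
This yields $\|e\|_1\le C\|r\|_0$, and so $\|\Delta\|_{1/2}\le C\|r\|_{1/2}$.

Finally, $y(t,\cdot)$ is uniformly bounded in $C^2(P)$, being an average of functions $g(\cdot,x,u)$. Thus $x_{(p,v)}[y]$ has two bounded derivatives in $p$, and both its time derivative and $\xi_{(p,v)}$ are Lipschitz in $p$. The evaluation functional at $p$ is Lipschitz in $p$ as an element of $H^{-2}$, because $H^2\subset C^1$. The remaining claims follow. In case (b) they hold for $R_a[y]$ even in the norm of $Y_1$. Q.E.D.

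The next lemma uses the fact that the trajectories are Lipschitz in time, however irregular the controls may be.

**Lemma 6** *Let $a_i,a_i'$ be agents and $0\le\gamma_i\le1$, $i=1,\dots,n$. There are signs $\epsilon_i$ such that $\|\sum\epsilon_i\gamma_i(Z_{a_i}-Z_{a_i'})\|^2$ is at most $C\log(n+1)$ in case (b), and at most $C$ in case (c).*

**Proof.** In both cases $R_a[y]$ is uniformly bounded in $W^{1,2}(0,T;H^3)$, and $S_a$ is uniformly bounded in $L_2(0,T;H^{-1})$. In case (c) the function $\xi_af_y$ is Lipschitz in $t$, so $S_a$ is also bounded in $W^{1,2}(0,T;H^{-1})$.

Let $B$ be the embedding of the corresponding product space into $Y_s\times Y_s^*$. The $i$-th singular values of the embeddings $H^3\subset H^2$ and $H^{-1}\subset H^{-2}$ are $O(1/i)$. In the cosine expansion, the singular values of $B$ therefore form two families indexed by $k\ge0$ and $i\ge1$. Their squares are at most
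$$\frac{C}{(1+k)\,i^2}\ \ \text{in case (b)},\qquad \frac{C}{(1+k)^2\,i^2}\ \ \text{in case (c)}.$$
The sum of any $n$ of these squares is at most $C\log(n+1)$ and $C$, respectively. Apply Lemma 2. Q.E.D.

**Lemma 7** *One has $|V_N-V_N^\circ|\le C/N$.*

**Proof.** Write the problem for the $N+1$ agents as $\dot X=F(X,u)$, with a terminal cost. In the maximum norm, $F$ and the first two derivatives in $X$ of $F$ and of the cost are bounded independently of $N$. With $\tau=T/N$, a Heun step has the form
$$X\mapsto X+\tfrac\tau2\big(F(X,u')+F(X,u'')\big)+O(\tau^2).$$
Using $u'$ and $u''$ on the two halves of the step reproduces it in continuous time up to $O(\tau^2)$. Hence $V_N^\circ\le V_N+C\tau$.

Conversely, fix a control $u(\cdot)$. Let $\Psi_i(X)$ be the cost obtained by applying it from the state $X$ at time $t_i=i\tau$. The first two derivatives of $\Psi_i$ are uniformly bounded, and
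$$\Psi_i(X)=\Psi_{i+1}(X)+\int_{t_i}^{t_{i+1}}\Psi_{i+1}'(X)F(X,u(t))\,\mathrm dt+O(\tau^2).$$
At the discrete state $X_i$, choose $u'=u''$ to minimize $\Psi'_{i+1}(X_i)F(X_i,\cdot)$. Then $\Psi_{i+1}(X_{i+1})\le\Psi_i(X_i)+C\tau^2$. Summation gives $V_N\le V_N^\circ+C\tau$. Q.E.D.

These lemmas lead to the counterpart of Theorem 1.

**Theorem 2** *Suppose that (A1)–(A3) hold, and let $N\ge\max\{2,T\}$.*

*(a) One has*
$$-\frac{C}{N^2}\le V_N^\circ-V\le\frac CN,\qquad |V_N-V|\le\frac CN .$$
*If Existence holds, then $V_N^\circ-V=o(1/N)$.*

*(b) If $g$ does not depend on $u$, then $|V_N^\circ-V|\le CN^{-2}\log N$.*

*(c) If $g$, $f_y$ and $L_y$ do not depend on $u$, then $|V_N^\circ-V|\le CN^{-2}$.*

**Proof.** Put $h=1/N$. Let $\rho$ be of the form (6). Give the control $v_j$ to every $q\in P$ whose nearest node is $p_j$, and let $\tilde\rho$ be the resulting population. Then $\|\int Z_a\,\mathrm d(\tilde\rho-\rho)\|\le Ch$. Each interior cell is symmetric about its node and contributes $O(h^3)$ to $\int\mathcal L_a\,\mathrm d(\tilde\rho-\rho)$. The two boundary cells contribute $O(h^2)$. Lemma 5 gives $V\le V_N^\circ+Ch^2$.

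For the opposite inequalities, let $\rho$ be the population of an arbitrary $u\in\mathcal U$. Let $\phi_j$ be the piecewise linear hat functions of the mesh, so that $\int\phi_j=\alpha_j$. Put
$$\bar\rho=\sum_j\int_P\phi_j(q)\,\delta_{(p_j,u(\cdot,q))}\,\mathrm dq .$$
For each fixed control $u(\cdot,q)$, passing from $\rho$ to $\bar\rho$ amounts to linear interpolation in $p$. So it changes the integral of $\mathcal L_a$ by $O(h^2)$ and that of $Z_a$ by $O(h)$. By Lemma 5, every population $\tilde\rho$ satisfies
$$\mathcal J(\tilde\rho)\le J(u)+Ch^2+\int\mathcal L_a\,\mathrm d(\tilde\rho-\bar\rho)+C\Big\|\int Z_a\,\mathrm d(\tilde\rho-\bar\rho)\Big\|^2. \tag{7}$$
It remains to select one control at each node.

In case (a) we select at random, as in [3]. Take independent points $q_j$ with densities $\phi_j/\alpha_j$, and let $\tilde\rho$ be given by (6) with $v_j=u(\cdot,q_j)$. The linear term in (7) has mean zero. With $Z(q)=Z_{(q,u(\cdot,q))}$, the mean of the squared norm is
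$$\begin{aligned}&\frac12\sum_j\iint\phi_j(q)\phi_j(q')\,\|Z_{(p_j,u(\cdot,q))}-Z_{(p_j,u(\cdot,q'))}\|^2\,\mathrm dq\,\mathrm dq'\\ &\qquad\le Ch^3+C\iint_{|q-q'|\le2h}\|Z(q)-Z(q')\|^2\,\mathrm dq\,\mathrm dq' .\end{aligned}$$
This is $O(h)$ uniformly in $u$. For a fixed $u$, in particular for an optimal one, it is $o(h)$ by the continuity of translations in $L_2$. Together with Lemma 7 this proves (a).

In cases (b) and (c) we use repeated halving, as in [8]. Consider populations of the form
$$\rho_n=\sum_j\alpha_j2^{-n}\sum_{i=1}^{2^n}\delta_{(p_j,v_{ji})} .$$
By the law of large numbers, for some large $n$ there is such a population with
$$\Big|\int\mathcal L_a\,\mathrm d(\rho_n-\bar\rho)\Big|\le h^2,\qquad \Big\|\int Z_a\,\mathrm d(\rho_n-\bar\rho)\Big\|\le h .$$
Group the agents at each node into pairs $(a,a')$. Keep one member of each pair and double its weight. This produces a population $\rho_{n-1}$, and it changes the integral of $Z$ by a sum of $(N+1)2^{n-1}$ terms $\pm\alpha_j2^{-n}(Z_a-Z_{a'})$.

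By Lemma 6, the signs can be chosen so that the change has norm at most $Ch2^{-n}\sqrt{\log(2^nN)}$ in case (b), and at most $Ch2^{-n}$ in case (c). Reversing all signs preserves this norm and reverses the change in the integral of $\mathcal L$. So we may also require that the latter integral does not increase.

Continue down to $\rho_0$, which has the form (6). Summing over the steps, we get $\int\mathcal L_a\,\mathrm d(\rho_0-\bar\rho)\le h^2$, while $\|\int Z_a\,\mathrm d(\rho_0-\bar\rho)\|$ is at most $Ch\sqrt{\log N}$ in case (b) and $Ch$ in case (c). Substitute $\tilde\rho=\rho_0$ in (7) and take the infimum over $u$. Q.E.D.

Theorems 1 and 2 show that, without Regularity, the worst-case order of approximation of the optimal value is exactly one. Coercivity, uniqueness, higher finite smoothness, and the choice of nodes, weights and Runge-Kutta scheme within the class of Section 2 do not raise it. By Theorem 1 (ii), the estimate $V_N^\circ-V=o(1/N)$ cannot be replaced by any prescribed faster rate. The order in Theorem 2 (c) is also exact: for $f=0$, $g=0$, $L=0$, $x_0(p)=p$ and $l(x)=x^2$, the error is $1/(6N^2)$.

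The dimensions in the example are fixed but large, and they grow with $k$. We do not know whether the lower bound persists in small dimensions, or for $C^\infty$ data with box constraints. We also do not know whether the logarithm in Theorem 2 (b) is needed.
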